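# Localization of Many Small Leaks in a Pipe: The Limits of Noisy Steady-State Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately an arbitrary number of leaks on one pipe can be located from $N$ noisy steady-state snapshots of its two ends. For any friction and leak laws that are analytic over the operating range, we construct two interlaced rows of leaks whose end measurements are exponentially close. Consequently, no method has worst-case mean localization error below $c/\log N$, even with adaptively chosen operating points. For the friction law $q|q|$, leak exponent $1/2$, sufficiently small total leakage and exactly set inlet conditions, we prove that $1/\log N$ is the exact rate under one-way flow. In the same setting, if the pipe may be fed from both ends, the exact rate is $N^{-1/7}$. Locating $k$ leaks with mean error $1/(20k)$ takes $e^{\Theta(k)}$ snapshots in the first case and $\Theta(k^7)$ in the second.

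## I. Introduction

A buried water main can be repaired only after the damage has been found, and excavating in the wrong place is expensive. It is therefore attractive to infer leak positions from the pressure and flow meters already in the network. An old main may leak in many places, however. Before collecting long measurement records, a utility should know how much they can reveal.

Leak localization from the steady-state equations goes back to Pudar and Liggett [2]. Lindström, Gracy, Magnússon and Sandberg [1] give a formula for the position of a single leak on a pipe. To first order, its error is proportional to the sensor offsets [1, Proposition 2] and decays as $N^{-1/2}$ over $N$ noisy measurements [1, Theorem 2]. They name multiple leaks as a direction for further work. Molnö and Sandberg [3] study well-posedness for a single leak in parallel pipes.

At one operating point, two leaks can be indistinguishable from one equivalent leak. This has motivated methods based on transients [4], [5]. The observation leaves open what can be learned when the operating point varies. Recent computations on networks recover three leaks from exact data but fail under noise [6]. We are not aware of earlier minimax rates for the steady-state problem with many leaks.

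The closest mathematical precedents are exponential instability in elliptic inverse problems [7], [8], and the contrast between logarithmic and polynomial rates in deconvolution [9]. Those results do not cover a leaking pipe, where each leak changes the flow and head at all later leaks nonlinearly.

We determine how much of the accuracy in [1] survives when the single-leak assumption is removed. Our contributions are the following.

i) For all friction and leak laws that are analytic over the operating range, an explicit example forces an error of at least $c/\log N$; see Theorem 1.

ii) For quadratic friction, leak exponent $1/2$ and small total leakage, this bound is attained under one-way flow, with the inlet state set exactly. Outlet offsets of size $\delta$ cause an error of exact order $1/\log(1/\delta)$; see Theorem 2.

iii) In the setting of ii), but with flow reversal allowed, the exact orders become $N^{-1/7}$ and $\delta^{1/3}$; see Theorem 3.

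### Paper Outline

Section II gives the model and the problem. Sections III and IV treat one-way and two-way flow, Section V compares them, and Section VI concludes. The proofs are in the Appendix.

### Notations

The norm of $L^1[0,1]$ is $\|\cdot\|_1$. The positive constants $K,c$ may change between occurrences. They may depend on the model and the noise level, but not on the leak configuration or on $k,N,\delta,h$. The letter $L$ denotes absolute constants. We write $a\asymp b$ if $cb\le a\le Kb$.

## II. Preliminaries

### A. A Pipe with Many Leaks

Consider a homogeneous pipe $[0,1]$ without minor losses. A *configuration* $\mu$ consists of finitely many leaks, with positions $x_i\in[0,1]$ and leak constants $C_i>0$. An intact section of length $l$ and a leak of constant $C$ act on the head $H$ and flow $q$ by

$$A_l(H,q)=(H-lU(q),\,q),\qquad B_C(H,q)=(H,\,q-Cg(H)).\tag{1}$$

Here $U$ is the friction law and $g$ is the leak law; in [1], $g(H)=H^\beta$. Composing these maps along the pipe gives the *response* $\Phi_\mu$. It sends the inlet state $p=(H_0,q_0)$ to the outlet state $(H_1,q_1)$. Both flows are counted in the direction from $0$ to $1$.

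Put $m=\sum_iC_i$. Let $X:[0,1]\to[0,1]$ be the nondecreasing step function that takes the value $x_i$ on an interval of length $C_i/m$. Then $\|X-\tilde X\|_1$ is the mean distance over which the leakage must be moved to turn one normalized configuration into the other, that is, the Wasserstein distance. For single leaks it equals $|x-\tilde x|$.

All results except Theorem 1 use the following assumption.

**Assumption 1.** In normalized units, $U(q)=q|q|$ and $g(H)=\sqrt H$. The configuration belongs to the class $\mathcal C$ defined by $M/2\le m\le M$. Here $M$ is fixed and $0<M\le M_0$, where $M_0\le1/20$ is a sufficiently small absolute constant.

These are the Darcy–Weisbach law with a constant friction factor and Torricelli's orifice law. The number of leaks is unrestricted.

### B. Problem Formulation: Limits of Leakage Localization

On $\mathcal C$ we measure the error by

$$d(\mu,\tilde\mu)=\|X-\tilde X\|_1+|m-\tilde m|/M .$$

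Let $\mathcal P$ be a set of admissible inlet states. A *procedure* sets $p_1,\dots,p_N\in\mathcal P$ exactly, each possibly depending on earlier readings. It observes $\Phi_\mu(p_t)+\xi_t$, where the $\xi_t\sim\mathcal N(0,\sigma^2I)$ are independent and $\sigma>0$ is fixed. It then returns an estimate $\hat\mu$. The best achievable error is

$$R_N(\mathcal P)=\inf_{\text{procedures}}\ \sup_{\mu\in\mathcal C}\ \mathbb E\,d(\hat\mu,\mu).$$

For bounded offsets, which may depend on the operating point, the corresponding quantity is

$$\omega(\delta,\mathcal P)=\sup\Big\{d(\mu,\tilde\mu):\ \mu,\tilde\mu\in\mathcal C,\ \sup_{\mathcal P}|\Phi_\mu-\Phi_{\tilde\mu}|\le\delta\Big\}.$$

If the whole response is known to within $\delta/2$, the best worst-case error lies between $\omega/2$ and $\omega$.

We compare the operating ranges

$$\mathcal P_1=[1,2]\times[\tfrac14,\tfrac12],\qquad \mathcal P_2=[1,2]\times[-\tfrac12,\tfrac12].$$

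Under Assumption 1, a trajectory starting in $\mathcal P_2$ stays in $\mathcal B=[\frac12,\frac52]\times[-1,1]$. Indeed, while it is there, $|q-q_0|\le0.08$, and hence $|H-H_0|\le0.34$. In $\mathcal P_1$ the flow is therefore positive along the whole pipe. In $\mathcal P_2$ water may enter from both ends.

## III. Leak Localization – One-Way Flow

We begin with the example. Let

$$S(t)=\tfrac12\big(1+\tanh(\sinh t)\big),\qquad n=\lceil h^{-1}\log(1/h)\rceil .$$

Cut the pipe at the points $S(\theta+jh)$, $|j|\le n$. At the midpoint of each of the $2n+2$ pieces, place a leak whose constant is $m$ times the length of the piece. Call this configuration $\mu_{h,\theta}$.

**Theorem 1.** *Let $U$ and $g$ be real analytic on open intervals $I_q$ and $I_H$, and let $m>0$. Let $\mathcal P$ be a compact set of inlet states from which the uniformly leaking pipe*

$$H'=-U(q),\qquad q'=-m\,g(H)\tag{2}$$

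*stays in $I_H\times I_q$ on $[0,1]$. For all small $h$, the configurations $\mu=\mu_{h,0}$ and $\tilde\mu=\mu_{h,h/2}$ satisfy*

$$\|X-\tilde X\|_1\ge ch,\qquad \sup_{\mathcal P}|\Phi_\mu-\Phi_{\tilde\mu}|\le Ke^{-c/h}.$$

*Hence, for large $N$, every procedure using $N$ snapshots in $\mathcal P$ has $\mathbb E\|\hat X-X\|_1\ge c/\log N$ on some configuration of total constant $m$.*

Thus the whole row of leaks can slide by half a spacing almost without trace. The theorem needs no smallness of $m$ and allows every leak exponent. It covers laminar friction, the Hazen–Williams law at positive flow, and the Colebrook law in the turbulent range.

Under Assumption 1 the same effect occurs for identical, well-separated leaks.

**Proposition 1.** *Under Assumption 1, for every $k\ge2$ there are two configurations, each with $k$ leaks of constant $M/k$ at least $1/(2k)$ apart, such that*

$$d(\mu,\tilde\mu)\ge\frac1{4k},\qquad \sup_{\mathcal P_1}|\Phi_\mu-\Phi_{\tilde\mu}|\le Ke^{-ck}.$$

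The next result shows that no example in $\mathcal C$ is worse in order of magnitude.

**Proposition 2.** *Under Assumption 1, suppose that the outlet flows of $\mu,\tilde\mu\in\mathcal C$ differ by at most $\delta$ at every inlet state in $[1,2]\times\{\frac12\}$. If $\delta$ is small, then $d(\mu,\tilde\mu)\le K/\log(1/\delta)$.*

**Theorem 2.** *Under Assumption 1, as $\delta\to0$ and $N\to\infty$,*

$$\omega(\delta,\mathcal P_1)\asymp\frac1{\log(1/\delta)},\qquad R_N(\mathcal P_1)\asymp\frac1{\log N}.$$

## IV. Leak Localization – Two-Way Flow

When water enters from both ends, the flow changes sign inside the pipe. The second derivative of $q|q|$ jumps there, so Theorem 1 does not apply. Varying $q_0$ moves the reversal point along the pipe, and each snapshot is most sensitive to the leaks near that point.

For the lower bound, divide the pipe into $n$ cells of length $h=1/n$. Write $A=A_{h/4}$ and $B=B_{Mh/4}$. For $b\in\{0,1\}^n$, let $\mu_b$ be the configuration whose $j$th cell reads, from left to right,

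$$ABBABAAB\ \text{ if } b_j=0,\qquad BAABABBA\ \text{ if } b_j=1.$$

These are the Thue–Morse words of length eight. Coincident leaks merge, so $\mu_b$ has at most $3n$ leaks. Let $b^j$ denote $b$ with bit $j$ reversed.

**Proposition 3.** *Under Assumption 1, $d(\mu_b,\mu_{b'})$ equals $h^2/4$ times the Hamming distance between $b$ and $b'$. For $p\in\mathcal P_2$, call cell $j$ critical if the flow entering it under $\mu_b$ has modulus at most $2Mh$. At most six cells are critical, and*

$$|\Phi_{\mu_b}(p)-\Phi_{\mu_{b^j}}(p)|\le\begin{cases}Kh^3&\text{if cell } j \text{ is critical},\\ Kh^4&\text{otherwise.}\end{cases}$$

The matching upper bound needs only a uniform sweep of the inlet flow.

**Proposition 4.** *Under Assumption 1, let $h=1/n$ and $p_j=(1,Mjh)$. For all $\mu,\tilde\mu\in\mathcal C$,*

$$d(\mu,\tilde\mu)\le K\Big(h+\frac1h\sum_{j=-1}^{n}|\Phi_\mu(p_j)-\Phi_{\tilde\mu}(p_j)|\Big).$$

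**Theorem 3.** *Under Assumption 1, as $\delta\to0$ and $N\to\infty$,*

$$\omega(\delta,\mathcal P_2)\asymp\delta^{1/3},\qquad R_N(\mathcal P_2)\asymp N^{-1/7}.$$

The improvement relies on the law $q|q|$ holding through zero flow. This is a common idealization, but real flow becomes laminar there. If $U$ is replaced by a law that is analytic over the whole flow range, Theorem 1 restores the logarithmic lower bound.

## V. Comparison of the Two Regimes

Let $N_k(\mathcal P)$ be the least number of snapshots with which some procedure has expected error at most $1/(20k)$ on every configuration in $\mathcal C$ with at most $k$ leaks.

**Corollary 1.** *Under Assumption 1, as $k\to\infty$, $\log N_k(\mathcal P_1)\asymp k$ and $N_k(\mathcal P_2)\asymp k^7$.*

| Setting | Error from offsets $\delta$ | Error after $N$ snapshots | $N_k$ |
|---|---|---|---|
| One leak, to first order [1] | $\delta$ | $N^{-1/2}$ | – |
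| Assumption 1, one-way flow | $1/\log(1/\delta)$ | $1/\log N$ | $e^{\Theta(k)}$ |
| Assumption 1, two-way flow | $\delta^{1/3}$ | $N^{-1/7}$ | $\Theta(k^7)$ |

Our lower bounds hold for adaptive procedures that know $m$. Our upper bounds use operating points fixed in advance and do not need the exact value of $m$.

## VI. Conclusion

We studied how far the single-leak error estimates of [1] extend to arbitrarily many leaks. For analytic hydraulic laws, the worst-case error cannot decay faster than $1/\log N$. For quadratic friction and orifice leaks of small total size, this rate is exact under one-way flow, and flow reversal improves it to exactly $N^{-1/7}$. Since a pipe is a tree, the lower bounds also limit any extension of the tree algorithm of [1] to many leaks.

The upper bounds have limitations. We have not computed $M_0$, the constants depend on $M$, and we make no claim about the running time of the estimators. Matching upper bounds for large leakage, other leak exponents and branched networks are not established here.

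## Appendix

We first record two lemmas. The first is Le Cam's two-point argument [10, Chapter 2].

**Lemma 1.** *If $\sup_{\mathcal P}|\Phi_\mu-\Phi_{\tilde\mu}|\le\sigma/\sqrt N$, then every procedure has expected error at least $d(\mu,\tilde\mu)/4$ on $\mu$ or on $\tilde\mu$. The same holds with $\|X-\tilde X\|_1$ as the error.*

*Proof.* By the chain rule, the Kullback–Leibler divergence between the two laws of the data is

$$\mathrm{KL}=\frac1{2\sigma^2}\sum_{t=1}^N\mathbb E_\mu|\Phi_\mu(p_t)-\Phi_{\tilde\mu}(p_t)|^2.\tag{3}$$

Pinsker's inequality bounds their total variation distance by $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le1/2$. By the triangle inequality, the two expected errors sum to at least $(1-\mathrm{TV})\,d(\mu,\tilde\mu)$. ∎

Both flow regimes will reduce to a scalar equation of the form

$$y(u,z)=z+\varepsilon\int_0^u\psi(w(v,z))\,dv,\qquad w(u,z)=y(u,z)-Z(u),\qquad 0\le u\le1.\tag{4}$$

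**Lemma 2.** *Let $z$ range over a bounded set $\mathcal D\subset\mathbb C$ containing $[0,1]$. Let $\psi:\mathbb C\to\mathbb C$ be locally Lipschitz, with $\psi(0)=0$ and $\psi\ge0$ on $[0,\infty)$. Let $Z:[0,1]\to[0,1]$ be a nondecreasing step function. For small $\varepsilon>0$ the following hold, where $L$ and the bound on $\varepsilon$ depend only on $\mathcal D$ and $\psi$.*

*(a) There is a nondecreasing $\zeta:[0,1]\to[0,1]$ with $w(u,\zeta(u))=0$ and $w(v,\zeta(u))\ge0$ for $v\le u$.*

*(b) $|w(u,z)-(z-\zeta(u))|\le L\varepsilon|z-\zeta(u)|$.*

*(c) For a second such pair $(\tilde\varepsilon,\tilde Z)$, put $\Delta=\varepsilon\|Z-\tilde Z\|_1+|\varepsilon-\tilde\varepsilon|$. Then $|y-\tilde y|\le L\Delta$ and, pointwise in $u$,*

$$|(\zeta-\tilde\zeta)-(Z-\tilde Z)|\le L\big(\varepsilon|Z-\tilde Z|+\Delta\big).$$

*Proof.* For small $\varepsilon$ the solution exists and $|y-z|\le1$. Gronwall's inequality gives $|y-\tilde y|\le L\Delta$ and

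$$|y(u,z)-y(u,z')-(z-z')|\le L\varepsilon|z-z'|.\tag{5}$$

Fix $u$ and solve the real equation $Y'=\varepsilon\psi(\max\{Y-Z,0\})$ backward from $Y(u)=Z(u)$. Suppose that $Y(v)<Z(v)$ for some $v<u$. Then the constant $Y(v)$ solves the equation on $[v,u]$. Uniqueness gives $Y(u)=Y(v)<Z(u)$, a contradiction.

Hence $Y\ge Z$ on $[0,u]$, and $Y$ solves (4) there. Set $\zeta(u)=Y(0)\in[Z(0),Z(u)]$. Taking $z'=\zeta(u)$ in (5) gives (b). For $v\le u$, part (b) and $w(v,\zeta(u))\ge0$ give $\zeta(u)\ge\zeta(v)$, which completes (a).

Finally, $w(u,\tilde\zeta(u))=(y-\tilde y)(u,\tilde\zeta(u))-(Z-\tilde Z)(u)$. By (b), the left side is $(\tilde\zeta-\zeta)(u)\,(1+O(\varepsilon))$. This proves (c). ∎

### A. Proof of Theorem 1

The map $S$ is the double exponential substitution of [11]. We adapt the periodicity argument for the trapezoidal rule [12] to a composition of nonlinear maps. Exponentially small dependence on a fast phase is also familiar from averaging theory [13].

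*Distance.* For $\mu_{h,\theta}$, the value $X(u)$ is the midpoint of the piece containing $u$. For $u\in(S(jh),S(jh+h/2))$ with $|jh|\le1$, it follows that

$$X(u)-\tilde X(u)=\tfrac12\big[S(jh)+S(jh+h)-S(jh-\tfrac h2)-S(jh+\tfrac h2)\big]\ge ch.$$

These intervals have total length at least $c$, so $\|X-\tilde X\|_1\ge ch$.

*Complex shifts.* The trajectories of (2) from $\mathcal P$ fill a compact set, and $U,g$ extend holomorphically near it. The flow $\phi_x(p)$ of (2) is therefore holomorphic in $x$ on a complex neighborhood $\mathcal O$ of $[0,1]$ that does not depend on $p\in\mathcal P$. After shrinking $\mathcal O$, its values stay in a compact subset of the domain of holomorphy.

A piece of length $\Delta$ acts by $\Psi_\Delta=A_{\Delta/2}\circ B_{m\Delta}\circ A_{\Delta/2}$. Uniformly near that compact subset, and for small complex $\Delta$,

$$\Psi_\Delta=\phi_\Delta+O(|\Delta|^2),\qquad D\Psi_\Delta=I+O(|\Delta|).$$

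The function $S$ is holomorphic on $|\operatorname{Im}t|\le1$, and there $|S'(t)|\le K\exp(-ce^{|\operatorname{Re}t|})$. Choose $\rho\in(0,1]$ so that $S$ maps the strip $|\operatorname{Im}t|\le\rho$ into $\mathcal O$.

Let $|\operatorname{Re}\theta|\le2h$, $|\operatorname{Im}\theta|\le\rho$ and $r\ge n$. The successive increments $\Delta_j$ of the sequence

$$0,\ S(\theta-rh),\ S(\theta-rh+h),\ \dots,\ S(\theta+rh),\ 1$$

satisfy $\max|\Delta_j|\le Kh$ and $\sum|\Delta_j|\le K$. Apply the maps $\Psi_{\Delta_j}$ to $p$ in order. The deviations $e_j$ from the exact flow obey

$$e_{j+1}\le(1+K|\Delta_j|)e_j+K|\Delta_j|^2 .$$

By induction, all iterates are defined for small $h$, and $e_j\le Kh$. The final iterate $\Theta_r(\theta)$ is thus holomorphic in $\theta$ and bounded by $K$. For real $\theta$, we have $\Theta_n(\theta)=\Phi_{\mu_{h,\theta}}(p)$.

*Periodicity.* For $r'>r$, the compositions defining $\Theta_r$ and $\Theta_{r'}$ share their middle factors, which amplify differences by at most $K$. The other factors move a point by at most $K\exp(-ce^{rh})$ in total. Hence $\Theta_r$ converges uniformly to a bounded holomorphic function $\Theta$, and

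$$|\Theta-\Theta_n|\le Ke^{-c/h}.$$

The same comparison applies to $\Theta_r(\theta)$ and $\Theta_r(\theta+h)$, and shows that $\Theta(\theta+h)=\Theta(\theta)$. So $\Theta$ extends periodically to the strip $|\operatorname{Im}\theta|\le\rho$. Shifting the contour bounds its $l$th Fourier coefficient by $Ke^{-2\pi|l|\rho/h}$. Therefore $|\Theta(0)-\Theta(h/2)|\le Ke^{-c/h}$, which proves the bound on the responses.

For the last assertion, take $h=c'/\log N$ with $c'$ small and apply Lemma 1. ∎

### B. Proof of Proposition 1

*Reduction to a scalar equation.* For $p\in\mathcal P_1$, put $z=H_0/q_0^2\in[4,32]$ and $w=H/q^2$. Along an intact section, $w$ decreases by the length of the section.

Let the flow through leak $i$ be removed gradually as $u$ crosses the interval on which $X(u)=x_i$. Then $dq/du=-m\sqrt H$, so $d\log q/du=-mw^{1/2}$ and $dw/du=2mw^{3/2}$. Hence $y=w+X$ satisfies (4) with

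$$Z=X,\qquad\varepsilon=2m,\qquad\psi(w)=w^{3/2}.$$

With $\tau=m/M$, define

$$f(z)=\tau\int_0^1w(u,z)^{1/2}du,\qquad E_u(z)=\partial_zy(u,z)=\exp\Big(3m\int_0^uw(v,z)^{1/2}dv\Big).$$

The response is

$$q_1=q_0e^{-Mf(z)}=q_0\big(\partial_zy(1,z)\big)^{-1/3},\qquad H_1=q_1^2\,\big(y(1,z)-1\big).\tag{6}$$

For small $M$, equation (4) can be solved on $\{\operatorname{Re}z>2,\ |z|<40\}$ with $|y-z|\le1/2$, so that $\operatorname{Re}w\ge1/2$. Thus $y(1,\cdot)$ is holomorphic and uniformly bounded on a fixed ellipse with foci $4$ and $32$. Its $j$th Chebyshev coefficient on $[4,32]$ is therefore at most $Ke^{-cj}$.

*Choice of the pair.* We use the Borsuk–Ulam theorem as in [14]. Let $\ell=\lfloor k/2\rfloor$, and let $P$ range over the unit sphere $\mathbb S^\ell$ of real polynomials of degree at most $\ell$. Each $P$ has at most $\ell$ zeros. By compactness, there is a $\rho>0$ such that every $P$ satisfies $|P(i)|\ge\rho$ for at least $k-\ell$ indices $i\in\{1,\dots,k\}$.

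Let $\theta_i$ be $P(i)/\rho$ clipped to $[-1,1]$. Let $\mu_P$ have leaks of constant $M/k$ at the points $(i-\frac12+\frac14\theta_i)/k$. They are at least $1/(2k)$ apart, and

$$d(\mu_P,\mu_{-P})=\frac1{2k^2}\sum_i|\theta_i|\ge\frac1{4k}.$$

The first $\ell$ Chebyshev coefficients of $y_P(1,\cdot)-y_{-P}(1,\cdot)$ define a continuous odd map $\mathbb S^\ell\to\mathbb R^\ell$. By the Borsuk–Ulam theorem it has a zero.

The derivative of the $j$th Chebyshev polynomial is bounded by $j^2$. So, at that zero, the difference $y_P(1,\cdot)-y_{-P}(1,\cdot)$ and its derivative are both at most $Ke^{-ck}$ on $[4,32]$. Since $\partial_zy\ge1$ there, (6) gives the claim. ∎

### C. Proof of Proposition 2

We continue $f$ analytically to $z\in[0,1]$, where a half-derivative of $f$ approximately recovers the distribution of the leaks. Write $d=d(\mu,\tilde\mu)$, $J=[-1,1]$ and $\Omega=\{|\operatorname{Re}z|<10,\ 0<\operatorname{Im}z<10\}$.

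*Step 1: continuation.* Define powers of $w$ on the sector $-\pi/4\le\arg w\le5\pi/4$. Extend $w^{3/2}$ from this sector to a locally Lipschitz function $\psi$ on $\mathbb C$ by an angular cutoff. Apply Lemma 2 with $\mathcal D=\overline\Omega$.

By part (b), for small $M$ and $z\in\Omega$, the value $w(u,z)$ lies in the interior of the sector. So $y,E_u,f$ are holomorphic on $\Omega$ and continuous on $\overline\Omega$. On $[4,8]$ they agree with the functions of Appendix B.

For $G$ holomorphic on $\Omega$, put

$$\|G\|_*=\sup_\Omega|G|+\|G'\|_{L^3(\Omega)}.$$

This norm is submultiplicative. Morrey's inequality gives $|G(z)-G(z')|\le L\|G\|_*|z-z'|^{1/3}$ on $\overline\Omega$.

Let $a_u(z)=w(u,z)/(z-\zeta(u))$, which is the mean of $E_u$ over the segment from $\zeta(u)$ to $z$. Part (b) gives $|\partial_zw^{1/2}|\le L|z-\zeta(u)|^{-1/2}$. Hence $E_u$ is $\frac12$-Hölder with constant $LM$, and

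$$|a_u'|=\frac{|E_u-a_u|}{|z-\zeta(u)|}\le LM|z-\zeta(u)|^{-1/2}.$$

Since $|z-\zeta|^{-1/2}$ is bounded in $L^3(\Omega)$ uniformly in $\zeta$, we obtain

$$\|w(u,\cdot)^{1/2}\|_*\le L,\qquad\|E_u^{\pm1}-1\|_*+\|a_u^{\pm1/2}-1\|_*\le LM.\tag{7}$$

*Step 2: a half-derivative.* For $0<\gamma<1$ and $x\in J$, define the real-linear operator

$$T_\gamma\varphi(x)=\frac2\pi\operatorname{Im}\Big[e^{i\pi/4}\int_0^6\eta^{-1/2}\varphi'\big(x+i(\eta+\gamma)\big)\,d\eta\Big].$$

For $\operatorname{Re}\alpha>0$,

$$\int_0^6\eta^{-1/2}(\eta+\alpha)^{-1/2}d\eta=2\log\big(\sqrt6+\sqrt{6+\alpha}\big)-\log\alpha .$$

Let $\zeta\in[0,1]$, $s=x-\zeta$ and $\alpha=\gamma-is$. Then

$$T_\gamma[(z-\zeta)^{1/2}](x)=\frac1\pi\arctan\frac s\gamma+e_\gamma(s),\qquad e_\gamma(s)=\frac2\pi\arg\big(\sqrt6+\sqrt{6+\gamma-is}\big).\tag{8}$$

Here $e_\gamma(0)=0$ and $|e_\gamma'|\le1/(12\pi)$, also for $\gamma=0$.

We claim that, uniformly in $\gamma$ and $\zeta$,

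$$G(\zeta)\in\mathbb R\quad\Longrightarrow\quad\big\|T_\gamma[(z-\zeta)^{-1/2}G]\big\|_{L^1(J)}\le L\|G\|_*.\tag{9}$$

For a real constant $G$, this follows by differentiating (8) in $x$, because $T_\gamma$ commutes with differentiation. So assume $G(\zeta)=0$, and put $\varrho=|s+i\eta|$. At $z=x+i(\eta+\gamma)$,

$$\big|\big((z-\zeta)^{-1/2}G\big)'\big|\le\varrho^{-1/2}|G'(z)|+L\|G\|_*\varrho^{-7/6}.$$

Polar coordinates show that, on $J\times(0,6)$, the function $\eta^{-1/2}\varrho^{-1/2}$ is bounded in $L^{3/2}$ and $\eta^{-1/2}\varrho^{-7/6}$ is bounded in $L^1$. Hölder's inequality now proves (9).

*Step 3: the main term.* Write $f=f^0+r$, where

$$f^0(z)=\tau\int_0^1(z-\zeta(u))^{1/2}du .$$

Let $\Pi(x)$ be the measure of $\{u:\zeta(u)\le x\}$. By (8), as $\gamma\to0$,

$$T_\gamma f^0\to\tau\big(\Pi-\tfrac12\big)+\tau\int_0^1e_0(\cdot-\zeta(u))\,du\quad\text{in }L^1(J).$$

Since $\zeta$ and $\tilde\zeta$ are nondecreasing, $\|\Pi-\tilde\Pi\|_1=\|\zeta-\tilde\zeta\|_1$. Put $d'=|\tau-\tilde\tau|+\|\zeta-\tilde\zeta\|_1$ and $W=\tau(\Pi-\frac12)-\tilde\tau(\tilde\Pi-\frac12)$. Then

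$$\int_{-1}^0|W|=\tfrac12|\tau-\tilde\tau|,\qquad\int_0^1|W|\ge\tfrac12\|\zeta-\tilde\zeta\|_1-\tfrac12|\tau-\tilde\tau|,$$

so $\|W\|_{L^1(J)}\ge d'/4$. The terms containing $e_0$ differ by at most $d'/(3\pi)<d'/8$ in $L^1(J)$. Lemma 2(c) gives $d'\ge d/2$ for small $M$. Therefore

$$\lim_{\gamma\to0}\|T_\gamma(f^0-\tilde f^0)\|_{L^1(J)}\ge d/16.\tag{10}$$

*Step 4: the remainder.* Join $(\tau,X)$ to $(\tilde\tau,\tilde X)$ linearly with a parameter $t\in[0,1]$, and denote $t$-derivatives by dots. The path stays in $\mathcal C$, and $|\dot\tau|+\|\dot X\|_1=d$. By Lemma 2(c), $\zeta(u)$ is Lipschitz in $t$, and almost everywhere

$$|\dot\zeta(u)-\dot X(u)|\le LM\big(|\dot X(u)|+d\big).$$

The variational equation of (4) gives

$$\dot y(u,z)=M\int_0^u\frac{E_u}{E_v}\Big(2\dot\tau\,w(v,z)^{3/2}-3\tau\,w(v,z)^{1/2}\dot X(v)\Big)dv .$$

By (7), $\|\dot y(u,\cdot)\|_*\le LMd$. Differentiating $r=\tau\int_0^1[w^{1/2}-(z-\zeta)^{1/2}]\,du$ yields

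$$\dot r=\int_0^1(z-\zeta(u))^{-1/2}G_u(z)\,du,$$

where

$$G_u=\dot\tau\,(z-\zeta)(a_u^{1/2}-1)+\frac\tau2\Big[a_u^{-1/2}\dot y-\dot X\,(a_u^{-1/2}-1)+\dot\zeta-\dot X\Big].$$

Thus $\|G_u\|_*\le LM(|\dot X(u)|+d)$.

At $z=\zeta(u)$, Lemma 2(a) gives $w(v,z)\ge0$ for all $v\le u$. Hence $E_v$ for $v\le u$, $a_u=E_u>0$ and $\dot y(u,\cdot)$ are all real at that point, and so is $G_u$. Applying (9) and integrating over $u$ and $t$,

$$\|T_\gamma(r-\tilde r)\|_{L^1(J)}\le LMd .$$

Put $\varphi=f-\tilde f$. For small $M$, this estimate and (10) give

$$d\le32\sup_\gamma\|T_\gamma\varphi\|_{L^1(J)}.\tag{11}$$

*Step 5: propagation of smallness.* By (6), $|\varphi|\le\delta_1:=3\delta/M$ on $[4,8]$. We may assume $\delta_1\le1/2$. Also $|\varphi|\le L$ on $\Omega$.

The two-constants theorem [15] states that $|\varphi(z)|\le\delta_1^{\lambda(z)}L^{1-\lambda(z)}$, where $\lambda>0$ is the harmonic measure of $[4,8]$ in $\Omega$. With Cauchy's estimates, this gives

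$$|\varphi'|+|\varphi''|\le L\delta_1^{c}\quad\text{for }|\operatorname{Re}z|\le2,\ 6\le\operatorname{Im}z\le8.\tag{12}$$

Next, $f''=\tau\int_0^1(\frac12w^{-1/2}E_u'-\frac14w^{-3/2}E_u^2)\,du$ and $|E_u'(z)|\le L(\operatorname{Im}z)^{-1/2}$. Lemma 2(b) therefore gives

$$\int_{-2}^2|\varphi''(x+i\eta)|\,dx\le L\eta^{-1/2},\qquad0<\eta\le8.\tag{13}$$

Fix $0<\eta\le7$. Choose a function $\chi$ with $|\chi|\le1$ such that $Q(\nu)=\int_J\chi(x)\varphi''(x+\nu)\,dx$ satisfies $Q(i\eta)=\int_J|\varphi''(x+i\eta)|\,dx$.

The function $Q$ is holomorphic on the rectangle $|\operatorname{Re}\nu|\le1$, $\eta/2\le\operatorname{Im}\nu\le8$. By (13) it is bounded there by $L\eta^{-1/2}$, and by (12) it is bounded by $L\delta_1^c$ on the top side. The harmonic function

$$\kappa(\nu)=\frac{\cos(\frac\pi2\operatorname{Re}\nu)\,\sinh\big(\frac\pi2(\operatorname{Im}\nu-\frac\eta2)\big)}{\sinh4\pi}$$

lies in $[0,1]$ on the top side and vanishes on the other three. The maximum principle gives $\log|Q|\le\log(L\eta^{-1/2})+c\kappa\log\delta_1$. Since $\kappa(i\eta)\ge c\eta$,

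$$\int_J|\varphi''(x+i\eta)|\,dx\le L\eta^{-1/2}\delta_1^{c\eta}.$$

Integrating by parts in the definition of $T_\gamma$, and using (12) for the boundary term, we get

$$\|T_\gamma\varphi\|_{L^1(J)}\le L\delta_1^c+L\int_0^6\eta^{1/2}(\eta+\gamma)^{-1/2}\delta_1^{c\eta}\,d\eta\le\frac K{\log(1/\delta_1)}.$$

Together with (11), this proves the proposition. ∎

### D. Proof of Theorem 2

For the lower bounds, apply Proposition 1 with $k=\lceil K\log(1/\delta)\rceil$, and then with $k=\lceil K\log N\rceil$ together with Lemma 1. The upper bound on $\omega$ is Proposition 2.

For the upper bound on $R_N$, let $n=\lceil N^{1/4}\rceil$. Measure $\lfloor N/(n+1)\rfloor$ times at each of $n+1$ equally spaced points of $[1,2]\times\{\frac12\}$, and average the readings. The largest error among the averages has expectation at most $Kn/\sqrt N$.

Choose $\hat\mu\in\mathcal C$ whose maximal misfit to the averages is within $1/n$ of the infimum. Here and below, the choice can be made measurably among the countably many configurations with rational $x_i$ and $C_i/M$.

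On $\mathcal B$, the maps $A_l$ and $B_C$ have Lipschitz constants at most $1+Ll$ and $1+LC$. So all responses are uniformly Lipschitz, and

$$\mathbb E\sup_{[1,2]\times\{1/2\}}|\Phi_{\hat\mu}-\Phi_\mu|\le KN^{-1/4}.$$

By Markov's inequality, this supremum exceeds $N^{-1/8}$ with probability at most $KN^{-1/8}$. Since $d\le2$, Proposition 2 gives $\mathbb E\,d(\hat\mu,\mu)\le K/\log N$. ∎

### E. Proof of Proposition 3

In units of $h/4$, the four letters $B$ sit at $1,1,2,4$ in the first word and at $0,2,3,3$ in the second. Changing one cell therefore changes $X$ by $h/4$ in modulus on a set of length $h$. This gives the distance formula.

The flow falls by at least $Mh/\sqrt2$, and by less than $2Mh$, across each cell. Hence at most $\lfloor4\sqrt2\rfloor+1=6$ cells are critical. In any other cell the flow keeps its sign, whichever word is used.

The letters $A,B$ are the time-$h/4$ flows of the vector fields $V_A=(-q|q|,0)$ and $V_B=(0,-M\sqrt H)$. Repeated use of the fundamental theorem of calculus gives the Chen–Fliess expansion [16]: a cell with word $W$ sends its entering state $p'$ to

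$$\sum_{|\alpha|\le r}c_\alpha(W)\,(h/4)^{|\alpha|}\,(V_\alpha\mathrm{id})(p')+O(h^{r+1}).\tag{14}$$

Here $\alpha$ ranges over words in $A,B$, and $V_\alpha$ is the corresponding iterated Lie derivative. The number $c_\alpha(W)$ is the coefficient of $\alpha$ in the noncommutative series obtained from $W$ by substituting $e^A,e^B$ for $A,B$.

The expansion is valid when the vector fields have Lipschitz derivatives of order $r-1$ on a convex set containing the trajectory. This holds with $r=2$ on $\mathcal B$. It holds with $r=3$ on each of $\mathcal B\cap\{q\ge0\}$ and $\mathcal B\cap\{q\le0\}$.

Following Mal'cev [17], put $u_0=e^A$, $v_0=e^B$, $u_{i+1}=u_iv_i$ and $v_{i+1}=v_iu_i$. Our two words correspond to $u_3$ and $v_3$. The identity

$$uv-vu=(u-1)(v-u)-(v-u)(u-1)$$

shows by induction that $u_i-v_i$ has no terms of degree at most $i$. So the sums in (14) agree for the two words whenever $r\le3$.

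The states leaving cell $j$ thus differ by $O(h^3)$, and by $O(h^4)$ if the cell is not critical. The remaining cells amplify the difference by at most $(1+Lh)^{8n}\le K$. ∎

### F. Proof of Proposition 4

Take $H_0=1$ and $q_0=Ms$, with $s\in[-1,2]$. Put

$$w=\frac q{M\sqrt H},\qquad F(x)=\frac1M\sum_{x_i\le x}C_i .$$

At leak $i$, $w$ falls by $C_i/M$. Between leaks, $\partial_xw=\frac12M^2|w|^3$. Thus $y=w+F$ satisfies (4) in the variables $(x,s)$, with $Z=F$, $\varepsilon=M^2/2$ and $\psi(w)=|w|^3$. Apply Lemma 2 with $\mathcal D=[-1,2]$.

The outlet head determines

$$\Gamma(s)=-M^{-2}\log H_1=\int_0^1w|w|\,dx .$$

Set $E=\partial_sy$. Then

$$E=\exp\Big(3\varepsilon\int_0^xw|w|\Big),\qquad\partial_sE=6\varepsilon E\int_0^x|w|E .$$

By Lemma 2(b), $w(x,s)$ has the sign of $s-\zeta(x)$. So $\Gamma'$ is Lipschitz and, almost everywhere,

$$\Gamma''(s)=2\int_0^1\big[\operatorname{sgn}(s-\zeta(x))\,E^2+|w|\,\partial_sE\big]dx.\tag{15}$$

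The functions $w,E,\partial_sE$ are uniformly bounded and uniformly Lipschitz in $s$. Hence the right side of (15) has total variation at most $L$ on $[-1,2]$.

Let $D=\|F-\tilde F\|_1$. Lemma 2(c) gives $\|\zeta-\tilde\zeta\|_1=(1+O(\varepsilon))D$, and $\int_0^1|w-\tilde w|\,dx\le LD$ for every $s$. Consequently,

$$|E-1|+|\partial_sE|\le L\varepsilon,\qquad|E-\tilde E|+|\partial_sE-\partial_s\tilde E|\le L\varepsilon D .$$

It follows that, up to an error of at most $L\varepsilon D$ in $L^1[0,1]$, the difference $\Gamma''-\tilde\Gamma''$ equals

$$2\int_0^1\big[\operatorname{sgn}(s-\zeta(x))-\operatorname{sgn}(s-\tilde\zeta(x))\big]dx .$$

Both $\zeta$ and $\tilde\zeta$ are nondecreasing, so for almost every $s$ this integrand has one sign in $x$. The expression therefore has norm exactly $4\|\zeta-\tilde\zeta\|_1$. For small $M$ we conclude that

$$D\le\|\Gamma''-\tilde\Gamma''\|_1.\tag{16}$$

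Put $\varphi=\Gamma-\tilde\Gamma$. The quotient $h^{-2}[\varphi(jh+h)-2\varphi(jh)+\varphi(jh-h)]$ is a weighted mean of $\varphi''$ over $[jh-h,jh+h]$. On $[jh,jh+h]$, it differs from $\varphi''$ by at most the variation of $\varphi''$ over the larger interval. Integrating and summing over $0\le j<n$ gives

$$\|\varphi''\|_1\le Lh+\frac4h\sum_{j=-1}^n|\varphi(jh)|.\tag{17}$$

Next, $w(1,0)=y(1,0)-\tau$, with $\tau=m/M$. Hence

$$|\tau-\tilde\tau|\le|w(1,0)-\tilde w(1,0)|+L\varepsilon D .$$

Since $X$ is the quantile function of the distribution function $F/\tau$,

$$\|X-\tilde X\|_1=\|F/\tau-\tilde F/\tilde\tau\|_1\le2D+2|\tau-\tilde\tau| .$$

Finally, $\Gamma(s)$ and $w(1,s)$ are $K$-Lipschitz functions of the outlet state. Combining these bounds with (16) and (17) proves the proposition. ∎

### G. Proof of Theorem 3

*Upper bounds.* Proposition 4 gives $\omega(\delta,\mathcal P_2)\le K(h+\delta h^{-2})$. Take $n=\lceil\delta^{-1/3}\rceil$.

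For noisy data, take $n=\lceil N^{1/7}\rceil$ and average $\lfloor N/(n+2)\rfloor$ readings at each $p_j$. Each average has expected error at most $K(Nh)^{-1/2}$. Choose $\hat\mu\in\mathcal C$ whose summed misfit is within $h^2$ of the infimum. Proposition 4 yields

$$\mathbb E\,d(\hat\mu,\mu)\le K\big(h+h^{-2}(Nh)^{-1/2}\big)\le KN^{-1/7}.$$

*Lower bound for offsets.* Pass from $b=(0,\dots,0)$ to $b=(1,\dots,1)$ by reversing the bits from last to first. At each step, the flow entering the changed cell is the same as in the initial configuration. So at most six steps are critical, and the responses differ by at most $6Kh^3+nKh^4\le7Kh^3$. The two configurations are at distance $h/4$. Taking $n=\lceil K'\delta^{-1/3}\rceil$ with $K'$ large proves the bound.

*Lower bound for noise.* We use Assouad's method [10, Chapter 2]. By Proposition 3, for every $b$ and every $p\in\mathcal P_2$,

$$\sum_{j=1}^n|\Phi_{\mu_b}(p)-\Phi_{\mu_{b^j}}(p)|^2\le K(h^6+nh^8)\le Kh^6 .$$

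By (3), the divergence between the data laws under $\mu_b$ and $\mu_{b^j}$, averaged over $b$ and $j$, is at most $KNh^7$. This holds for adaptive procedures too. If $N\le cn^7$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$.

For uniformly random $b$, every estimate $\hat b$ therefore has expected Hamming error at least $n/4$. Given $\hat\mu$, choose $\hat b$ so that $\mu_{\hat b}$ is closest to $\hat\mu$. Then $d(\mu_{\hat b},\mu_b)\le2d(\hat\mu,\mu_b)$, and so

$$\max_b\ \mathbb E\,d(\hat\mu,\mu_b)\ge\frac12\cdot\frac{h^2}4\cdot\frac n4=\frac1{32n}\qquad\text{whenever }N\le cn^7.\tag{18}$$

Take $n=\lceil(N/c)^{1/7}\rceil$. ∎

### H. Proof of Corollary 1

The upper bounds follow from Theorems 2 and 3.

For $\mathcal P_1$ and large $k$, Proposition 1 and Lemma 1 force an expected error of at least $1/(16k)$ whenever $N\le e^{ck}$.

For $\mathcal P_2$, take $n=\lfloor k/3\rfloor$ in (18). The configurations $\mu_b$ then have at most $k$ leaks, and they force an expected error of at least $3/(32k)$ whenever $N\le ck^7$.

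Both errors exceed $1/(20k)$. ∎
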